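# A Schur–Horn Theorem with Nearly Constant Modulus for Well-Conditioned Frames in High Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Schur–Horn Theorem lists the vector norms that are compatible with a given frame spectrum. Transmitters also need each vector to have a low peak-to-average-power ratio (PAR). This paper proves that, for complex tight frames in high dimension, any fixed PAR bound above one is compatible with every feasible list of norms. For large $d$, if a tight frame for $\mathbb C^d$ with given norms exists, then there is one in which the modulus of every entry is within a factor $1\pm d^{-1/300}$ of the root-mean-square of its column. The same holds for every prescribed spectrum with condition number at most $d^{1/140}$. The dimension, the spectrum and the norms are met exactly, even on the boundary of the feasible region.**

**As a consequence, an overloaded synchronous CDMA channel with white noise and large processing gain has complex signatures that attain the sum capacity exactly and have PAR $1+o(1)$, uniformly over all user powers. The result fails over the reals. In odd dimensions, the worst-case excess PAR is at least of order $1/d$.**

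***Index Terms*—Frames, inverse eigenvalue problems, majorization, peak-to-average-power ratio, code division multiaccess**

## I. Introduction

SIGNATURE SEQUENCES for a multiuser channel face three requirements. Their norms are fixed by the users' powers. Their joint spectrum determines the sum capacity. Their entries should have nearly equal moduli, so that the amplifiers work efficiently. The Schur–Horn Theorem [2] says when the first two requirements are compatible. How much does the third one cost?

### A. Contributions

Tropp, Dhillon, Heath and Strohmer [1, Sec. VI] posed this design problem for tight frames and attacked it by alternating projection. Their method searches for a point common to two sets: the tight frames, and the matrices with given column norms and PAR at most $\rho$. Their analysis does not say when such a point exists.

We answer this question for every $\rho>1$ and all sufficiently large dimensions. Over the complex numbers, the two sets meet if and only if the Schur–Horn inequalities hold. We prove the same statement for general spectra whose condition number is at most a small power of the dimension.

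No slack is assumed in the Schur–Horn inequalities, and this is the main difficulty. The specifications may force some columns to be exactly orthogonal and others to be linearly dependent. For $d+1$ vectors in a tight frame, they determine the Gram matrix up to phases.

The proof first solves the inverse eigenvalue problem exactly and then changes basis. Most columns of the exact solution are either nearly eigenvectors or Fourier mixtures of near-eigenvectors, and these can be flattened with almost no spare coordinates. The other columns are flattened by sampling a random linear functional that has constant modulus on each of them. A last step removes the spare coordinates without changing any inner product.

### B. Previous Work

Without a PAR constraint, finitely many plane rotations solve the problem [3]–[5]. A random change of basis then gives PAR $O(\log(dN))$ for $N$ vectors.

Better bounds are available in special cases. Harmonic frames have equal norms and unit PAR. Spectral Tetris [6] produces columns with at most two nonzero entries for certain norm sequences, and a Fourier transform turns these into columns with PAR at most two.

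Unit-PAR tight frames with unequal norms also arise in quantum dense coding [7] and state discrimination [8]. In our notation, Korzekwa *et al.* [8] show that the Schur–Horn condition suffices for unit PAR when $d=2$, and that it does not suffice for any odd $d\ge3$. Proposition 4 makes their example quantitative. We know of no earlier result that gives PAR $1+o(1)$ for all feasible norms, even for tight frames.

The theorem is related in spirit to Kahane's ultraflat polynomials [9] and to flat orthogonal matrices [10], [11]. Several tools are borrowed.

- The rotation step is the classical one used in [4], [5].
- Joining blocks after a change of phases follows Diţă's construction of complex Hadamard matrices [12].
- The determinant argument in Appendix I is familiar from row sampling [13].
- Appendix II randomizes the Schur-complement reduction of [10], [11].

### C. Outline

Section II states the results and proves the lower bounds. Section III constructs an exact solution of the inverse eigenvalue problem, and Section IV describes its columns. Section V finds the change of basis. Section VI discusses limitations. The appendices prove two general lemmas.

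## II. Frames with Low PAR

### A. Definitions

Let $X$ be a complex $d\times N$ matrix with columns $x_1,\dots,x_N$. Its *spectrum* is the list $\lambda_1\ge\dots\ge\lambda_d\ge0$ of eigenvalues of $XX^*$. We write $\|\cdot\|$ for the Euclidean norm and the operator norm.

Let $S_k(\cdot)$ be the sum of the $k$ largest entries of a list, padded with zeros if necessary. We write $c\prec\lambda$ if the totals agree and $S_k(c)\le S_k(\lambda)$ for all $k$. The Schur–Horn Theorem states that a matrix with spectrum $\lambda$ and squared column norms $c_1,\dots,c_N$ exists if and only if $c\prec\lambda$. For a tight frame, $XX^*=\alpha I$, the condition is
$$\max_n c_n\le\alpha=\frac1d\sum_n c_n. \tag{1}$$

The PAR of a nonzero vector $y\in\mathbb C^d$ is $d\|y\|_\infty^2/\|y\|^2$. Call $y$ *$\varepsilon$-flat* if
$$(1-\varepsilon)\|y\|\le\sqrt d\,|y_j|\le(1+\varepsilon)\|y\|\qquad\text{for all }j.$$
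Such a vector has PAR at most $(1+\varepsilon)^2$.

### B. Main Results

*Theorem 1:* There is an absolute constant $d_0$ with the following property. Let $N\ge d\ge d_0$, let $\lambda_1\ge\dots\ge\lambda_d\ge0$, and let $c_1,\dots,c_N$ be positive. Assume that $c\prec\lambda$ and
$$\lambda_1\le d^{1/140}\max\{\lambda_d,\ \min_n c_n\}. \tag{2}$$
Then some $X\in\mathbb C^{d\times N}$ has spectrum $\lambda$, squared column norms $c_n$, and $d^{-1/300}$-flat columns.

If $\lambda_1/\lambda_d\le d^{1/140}$, then (2) places no restriction on the norms. In particular, it always holds for tight frames.

*Corollary 2:* Let $\rho>1$, and let $d$ be sufficiently large in terms of $\rho$. A tight frame for $\mathbb C^d$ with positive squared norms $c_1,\dots,c_N$ and PAR at most $\rho$ exists if and only if (1) holds.

*Corollary 3:* Let $N\ge d\ge d_0$, and let $p_1\ge\dots\ge p_N>0$ be arbitrary powers. Among complex $d\times N$ matrices $S$ with squared column norms $p_n$, the white-noise sum capacity $\log\det(I+\sigma^{-2}SS^*)$ has a maximizer with $d^{-1/300}$-flat columns.

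*Proof:* Let $k\ge0$ be the least integer for which $p_{k+1}\le\alpha:=(d-k)^{-1}\sum_{n>k}p_n$. Viswanath and Anantharam [3] show that the spectrum $(p_1,\dots,p_k,\alpha,\dots,\alpha)$ is optimal. They work over $\mathbb R$, but the attainable spectra are the same over $\mathbb C$.

Use Theorem 1 to build an $\alpha$-tight frame with squared norms $(\alpha,\dots,\alpha,p_{k+1},\dots,p_N)$. A column of squared norm $\alpha$ in this frame is orthogonal to all the others. Rescaling the first $k$ columns therefore gives the optimal spectrum, and it preserves flatness. ∎

### C. Lower Bounds

*Proposition 4:* Let $d\ge2$, and prescribe three squared norms equal to $2/3$ and $d-2$ equal to one. Every real tight frame for $\mathbb R^d$ with these norms has a column with PAR at least $3/2$. If $d$ is odd, every complex one has a column with PAR at least $3d/(3d-1)$.

*Proof:* Here $\alpha=1$. The unit columns are orthogonal to all others, so the first three columns form a 1-tight frame for a plane. After multiplying these columns by phases (signs, in the real case), their Gram matrix is $I-\frac13\mathbf 1\mathbf 1^*$. Hence they sum to zero. Let $\rho$ bound their PAR, and put $v_n=\sqrt{3d/2}\,x_n$, so that $|v_{jn}|^2\le\rho$.

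If three real numbers sum to zero, the largest square is at least half the sum of the squares. Averaging over $j$ gives $\rho\ge3/2$.

In the complex case, write $v_{jn}=a_j\omega^n+b_j\omega^{-n}$ with $\omega=e^{2\pi\mathrm i/3}$. The Gram matrix shows that $\|a\|^2=\|b\|^2=d/2$. Maximizing over $n$ gives
$$|a_j|^2+|b_j|^2+|a_jb_j|\le\rho,$$
so $\sum_j|a_jb_j|\le(\rho-1)d$. Since $d$ is odd, we may assume by symmetry that $|a_j|>|b_j|$ for at most $(d-1)/2$ indices. Then
$$d/2=\|a\|^2\le\rho(d-1)/2+(\rho-1)d,$$
which is the claimed bound. ∎

Thus, for odd $d$, the worst case over feasible norms of the least PAR of a complex tight frame is $1+d^{-\Theta(1)}$.

## III. An Exact Solution

Sections III–V prove Theorem 1. Throughout, $d$ is sufficiently large and all implied constants are absolute.

### A. Normalization

Set
$$R=\lceil d^{1/140}\rceil,\qquad m=R^{14},\qquad \nu=R^{-9},\qquad M=R^{12}-3R^{11}.$$
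Note that $m^{10}=O(d)$. Scale the data so that the maximum in (2) equals one. Then all $\lambda_j$ and $c_n$ are at most $R$.

Suppose that two of the $c_n$ are below $1/2$, which forces $\lambda_d=1$. Replace them by their sum. Majorization persists, because $S_{k-1}(c)+1\le S_k(\lambda)$ for $k\le d$. In particular, at least $d$ entries remain. A solution of the new problem solves the old one when we split a column into two parallel columns.

We may therefore assume that at most one $c_n$ is below $1/2$. It follows that $d\le N\le3Rd$.

Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d,0,\dots,0)$ act on $\mathbb C^N$, and identify $\mathbb C^d$ with the first $d$ coordinates. The *value* of a unit vector $v$ is $\mu(v)=v^*\Lambda v$. We shall construct an orthonormal basis $q_1,\dots,q_N$ with $\mu(q_n)=c_n$. The columns
$$x_n=\Lambda^{1/2}q_n\in\mathbb C^d \tag{3}$$
then have the required spectrum and norms.

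### B. Plane Rotations

*Lemma 5:* Let $c\prec\mu$ be lists of the same length $k$, with $\mu$ non-increasing. Choose $p$ entries of $c$, where $1\le p<k$, and let $w$ be their mean. There are $p+1$ consecutive entries of $\mu$ with two properties.

1) Their sum minus $pw$ is a number $t$ between the smallest and the largest of them.
2) Majorization persists if we replace them by $t$ and delete the chosen entries from $c$.

*Proof:* For $p=1$, choose $j$ with $\mu_j\ge w\ge\mu_{j+1}$, and call the new lists $c'$ and $\mu'$. For $i<j$ we have $S_i(c')\le S_i(\mu)=S_i(\mu')$. For $i\ge j$,
$$S_i(c')+w\le S_{i+1}(c)\le S_{i+1}(\mu)=S_i(\mu')+w.$$

For general $p$, replace each chosen entry by $w$, which preserves majorization, and apply the first case $p$ times. After each application, the entries before the new entry are at least $w$, and those after it are at most $w$. The next pair can therefore be chosen to contain the new entry. ∎

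We maintain a list of real orthonormal *active* vectors, initially the standard basis. Their supports are *ordered*: all indices in one support precede all indices in the next. Their values are therefore non-increasing. These values will always majorize the untreated $c_n$.

To *treat* $p$ of the numbers $c_n$, take the $p+1$ active vectors supplied by Lemma 5. Two neighbors among them have values that enclose $t$. Rotate these two in their plane until one has value $t$. Keep that vector active, and *retire* the other $p$ vectors. The $p$ retired vectors have ordered supports and mean value $w$.

*Algorithm 1 (Singles and Packets):*

INPUT: The normalized lists $c\prec\lambda$.

OUTPUT: An orthonormal basis of retired vectors.

PROCEDURE:

1) Partition $[1/2,R]$ into $O(Rm^8)$ intervals of length at most $m^{-8}$.
2) While some interval contains more than $m$ untreated $c_n$, choose $m$ of them, with mean $w$. If no active value is within $1/m$ of $w$, treat all $m$ together. Otherwise, treat one of them alone.
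3) Treat the remaining $c_n$ one at a time. The last one receives the last active vector, which is then retired.

A set of $m$ indices treated together is a *packet*. Every other index $n$ is a *single*. Its retired vector has value $c_n$, and we take this vector as $q_n$.

*Lemma 6:* The retired vectors $o$ satisfy
$$\sum_o\|(\Lambda-\mu(o))\,o\|^2=O(d/R^{11}).$$

*Proof:* The left side equals $\operatorname{Tr}\Lambda^2-\sum_o\mu(o)^2$. A rotation that turns the values $\mu\ge\mu'$ into $t$ and $\mu+\mu'-t$ lowers the sum of squared values by $2(\mu-t)(t-\mu')$.

For a single treated in Step 2, this amount equals $2(\mu-c_n)(c_n-\mu')$. One of the two differences is at most $2/m$, so the amount is at most $4R/m$. There are at most $N/m+O(Rm^9)$ other rotations, and each contributes at most $2R^2$. The total is $O(R^3d/m)$. ∎

### C. Finishing the Packets

*Lemma 7:* The retired vectors of a packet can be numbered $o_1,\dots,o_m$ so that the following holds. Number the indices of the packet $1,\dots,m$, and put
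$$q_n^0=m^{-1/2}\sum_{k}\omega^{kn}o_k,\qquad\omega=e^{2\pi\mathrm i/m}.$$
Then the span of the $o_k$ has an orthonormal basis $(q_n)$ with $\mu(q_n)=c_n$ and $\|q_n-q_n^0\|\le4m^{-5}$.

*Proof:* The $o_k$ have disjoint supports. Hence the matrix $G=(q_n^{0*}\Lambda q_{n'}^0)$ has constant diagonal $w$ and constant superdiagonal
$$g=m^{-1}\sum_k\mu(o_k)\,\omega^k.$$
The values $\mu(o_k)$ have mean $w$, and the unrotated ones differ from $w$ by at least $1/m$. Put a largest and a smallest value at positions $\lfloor m/2\rfloor$ and $m$. Exchanging these two changes $g$ by at least $m^{-2}$. So one of the two numberings has $|g|\ge1/(2m^2)$.

For $t\in\mathbb R^{m-1}$, let $A$ be the skew-Hermitian matrix whose only nonzero entries are $A_{n,n+1}=t_n/\bar g$ and $A_{n+1,n}=-t_n/g$. Then $\|A\|\le4m^2\|t\|_\infty$. With $t_0=t_m=0$, Taylor's formula gives
$$(e^{-A}Ge^{A})_{nn}=w+2(t_{n-1}-t_n)+E_n(t),$$
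where $|E_n(t)|\le2\|A\|^2\|G\|\le32m^5\|t\|_\infty^2$.

Since $|c_k-w|\le m^{-8}$, the continuous map
$$t\mapsto\Big(\tfrac12\sum_{k\le n}\big(E_k(t)+w-c_k\big)\Big)_{n<m}$$
preserves the cube $\|t\|_\infty\le m^{-7}$. Brouwer's Theorem provides a fixed point. There, the first $m-1$ diagonal entries of $e^{-A}Ge^A$ equal $c_n$, and the trace gives the last one. Apply $e^A$ to the basis $(q_n^0)$. ∎

The columns (3) are now defined. It remains to find a unitary map of $\mathbb C^d$ that flattens them.

### D. A Random Functional

*Lemma 8:* There is a random vector $\zeta\in\mathbb C^N$ such that $|\zeta^Tx_n|=\sqrt{c_n}$ for every single $n$ and, for all $y\in\mathbb C^N$,
$$\mathbb E|\zeta^Ty|^2=\|y\|^2,\qquad\mathbb E\cosh|\zeta^Ty|\le e^{\|y\|^2/2}. \tag{4}$$

*Proof:* We follow the rotations of Algorithm 1 and maintain a partition of the coordinates into blocks with these properties.

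- The restrictions of $\zeta$ to the blocks are independent, and (4) holds for $y$ supported in one block.
- Each active or retired vector $v$ is supported in one block and satisfies $|\zeta^T\Lambda^{1/2}v|^2=\mu(v)$.
- Distinct active vectors lie in distinct blocks.

Initially, the blocks are singletons and $\zeta=\mathbf 1$.

Suppose that $v$ and $v'$ are rotated. Put $\beta=\zeta^T\Lambda^{1/2}v$ and $\beta'=\zeta^T\Lambda^{1/2}v'$. Choose a unimodular $\phi$, depending on $\beta$ and $\beta'$, with $\operatorname{Re}(\phi\beta'\bar\beta)=0$. Multiply $\zeta$ on the block of $v'$ by $s\phi$, where $s$ is a new independent random sign, and merge the two blocks. Earlier moduli do not change. Every real unit combination of $v$ and $v'$ has the required modulus, because
$$|\beta\cos\theta+s\phi\beta'\sin\theta|^2=\mu(v)\cos^2\theta+\mu(v')\sin^2\theta.$$

For $y$ supported in the merged block, $\zeta^Ty=\xi+s\phi\xi'$, where $\xi$ and $\xi'$ are the independent contributions of the old blocks. Averaging over $s$ shows that the second moments add. Since $u\mapsto\cosh\sqrt u$ is convex, we also have
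$$\tfrac12\big(\cosh|\xi+\phi\xi'|+\cosh|\xi-\phi\xi'|\big)\le\cosh|\xi|\,\cosh|\xi'|.$$
Thus (4) holds on the merged block. When the algorithm ends, merge the remaining blocks in the same way with $\phi=1$. ∎

By (4) and Markov's inequality, $\mathbb P\{|\zeta^Ty|>u\|y\|\}\le2e^{-u^2/2}$.

## IV. The Structure of the Columns

### A. Rounding the Spectrum

Divide the coordinates into consecutive *classes*.

- The *padding class* contains the indices $j>d$.
- The *low class* contains the indices $j\le d$ with $\lambda_j<1/R$.
- Round each other $\lambda_j$ up to an integer power of $1+\nu$. Indices with the same rounded value form a *regular class*.

There are at most $R^{10}$ classes. Let $\tilde\Lambda$ agree with $\Lambda$ except that it carries the rounded values on the regular classes. For every $q$,
$$\|(\tilde\Lambda^{1/2}-\Lambda^{1/2})q\|\le\nu\|\Lambda^{1/2}q\|. \tag{5}$$
The rounding is used only in the analysis. The columns (3) do not change.

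Call a retired vector *pure* if it is supported in one class. The retired vectors of a packet have ordered supports, so at most $R^{10}$ of them are not pure.

### B. Groups of Nearly Equal Energy

Fix a packet with mean $w$. For each regular class, with rounded value $\tilde\mu$, divide the packet's pure vectors in that class into as many *groups* of size $h=\lfloor R^2w/\tilde\mu\rfloor$ as possible. Since $1/2\le w\le R$ and $1/R\le\tilde\mu\le2R$,
$$1\le h\le R^4,\qquad(1-4/R)R^2w\le h\tilde\mu\le R^2w. \tag{6}$$

The values of the packet's retired vectors add up to $R^{14}w$. Impure vectors contribute at most $R^{11}$, pure vectors in the low class at most $R^{13}$, and incomplete groups at most $R^{12}w$. Together these contribute at most $3R^{13}w$. By (6), there are at least $M$ complete groups.

Keep exactly $M$ groups from each packet, and call their members *core vectors*. Let $\mathcal H_1$ be the span of all core vectors. Let $\mathcal H_0$ be the span of the other retired vectors, omitting those supported in the padding class. Put $\mathcal H=\mathcal H_0\oplus\mathcal H_1$. Then $\mathcal H_1\subseteq\mathbb C^d\subseteq\mathcal H$. Core vectors and omitted vectors are eigenvectors of $\tilde\Lambda$, so $\mathcal H_0$ is invariant under $\tilde\Lambda$.

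We claim that
$$\dim\mathcal H=d+O(d/R^3). \tag{7}$$
Indeed, $\dim\mathcal H-d$ is the total squared norm that the retired vectors in $\mathcal H$ carry on the padding class. A single with $c_n\ge1/2$ carries at most $4\|(\Lambda-c_n)q_n\|^2$ there, and Lemma 6 bounds the sum of these terms. There is at most one other single. The packets carry at most $R^{10}N/m=O(d/R^3)$.

### C. Three Kinds of Columns

*Lemma 9:* There is an orthogonal projector $P$ on $\mathcal H_0$, of rank $O(d/R^8)$, with the following property. Each column can be written
$$x_n=z_n+y_n+e_n,\qquad z_n\in\mathcal H_1,\quad y_n\in\mathcal H_0,\quad\|e_n\|=O(\nu\sqrt{c_n}),$$
and, with $\delta_n=\sqrt{c_n/R}$, one of three cases holds.

1) The index $n$ is in a packet, and $\|y_n\|=O(\delta_n)$. The vector $z_n$ is a combination of that packet's core vectors, in which a vector of rounded value $\tilde\mu$ has a coefficient of modulus $\sqrt{\tilde\mu/m}$.
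2) The index $n$ is a single, $z_n=0$, and $\|Py_n\|+\|(I-P)y_n-\sqrt{c_n}\,q_n\|=O(\delta_n)$.
3) The index $n$ is a single, $z_n=0$, and $\|(I-P)y_n\|+\|Py_n-x_n\|=O(\delta_n)$.

*Proof:* For $n$ in a packet, let $z_n$ and $y_n$ be the components of $\tilde\Lambda^{1/2}q_n^0$ in $\mathcal H_1$ and $\mathcal H_0$. Lemma 7 and (5) bound $e_n$. By (6), $\|z_n\|^2\ge(1-7/R)w$, whereas $\|z_n\|^2+\|y_n\|^2\le(1+\nu)w$. Since $|c_n-w|\le m^{-8}$, this gives Case 1.

For a single, put $y_n=\tilde\Lambda^{1/2}q_n\in\mathcal H_0$. Again (5) bounds $e_n$. Call the single *good* if $c_n\ge1/2$ and $\|(\Lambda-c_n)q_n\|^2\le1/R$. The inequality $|\sqrt\lambda-\sqrt c|\le|\lambda-c|/\sqrt c$ shows that a good single satisfies
$$\|y_n-\sqrt{c_n}\,q_n\|=O(\delta_n). \tag{8}$$
By Lemma 6, only $O(d/R^{10})$ singles are not good.

Apply Lemma 10 of Appendix I in $\mathcal H_0$ with $\theta=1/R$. Take the good $q_n$ as the orthonormal family, and take the span of the $y_n$ of the other singles as the subspace. The resulting projector has rank $O(d/R^8)$.

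Singles that are not good fall under Case 3. By (8), so do good singles with $Pq_n=q_n$. The other good singles have $\|Pq_n\|^2\le2/R$, and (8) puts them in Case 2. ∎

## V. Flattening the Columns

We first build an isometry $J:\mathcal H\to\mathbb C^D$, where $D$ is slightly larger than $d$.

### A. Bands and Slots

Put $b=\lceil d/(R^5M)\rceil$ and $B=Mb$, so $B$ has order $d/R^5$. Let $\mathbb C^D=\mathbb C^a\otimes\mathbb C^B$, where $a$ is determined below, and let $u_1,\dots,u_a$ be the orthonormal Fourier basis of $\mathbb C^a$.

The subspaces $u_i\otimes\mathbb C^B$ are the *bands*. Each band has an orthonormal basis whose entries all have modulus $D^{-1/2}$. Split the coordinates of $\mathbb C^B$ into $M$ *slots* of size $b$. The part of one band supported in one slot is a *cell*.

### B. Time Sharing for the Packets

Assign the $M$ groups of each packet to the $M$ slots, one group per slot. Process the packets in turn, and give larger groups to slots that currently hold fewer vectors. Because group sizes are at most $R^4$, the loads of two slots never differ by more than $R^4$. Each slot finally holds $\dim\mathcal H_1/M+O(R^4)$ vectors.

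Within a slot, place groups of the same size $h$ together, up to $\lfloor b/h\rfloor$ groups per cell. To fill a cell in band $i$, split the slot into $h$ sets of size $\lfloor b/h\rfloor$ or $\lceil b/h\rceil$. Send the $k$-th vector of the $p$-th group to
$$\pm\,u_i\otimes(\text{the $p$-th orthonormal Fourier vector on the $k$-th set}),$$
with independent random signs. These images are orthonormal, so they define an isometry $\Gamma$ on $\mathcal H_1$.

A full cell holds at least $b-R^4$ vectors, and each slot has at most $R^4$ partly filled cells. Hence $\Gamma$ fits into bands of total dimension $\dim\mathcal H_1+O(d/R)$.

The nonzero entries of an image from a group of size $h$ have squared modulus $(1+O(1/R))\,hM/D$. The supports of the images of one packet's core vectors partition the $D$ coordinates. By (6), in Case 1 of Lemma 9 we obtain
$$|(\Gamma z_n)_j|^2=(1+O(1/R))\,\frac{\tilde\mu}{m}\cdot\frac{hM}{D}=(1+O(1/R))\,\frac{c_n}{D}\qquad\text{for all }j. \tag{9}$$
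Summing over the groups in the slot of $j$ also gives
$$\|\text{row $j$ of }\Gamma\|^2=\dim\mathcal H_1/D+O(1/R). \tag{10}$$

### C. The Remaining Directions

We use further bands for three independent random maps.

- The isometry $\Phi$ sends the retired basis of $\mathcal H_0$ to constant-modulus orthonormal vectors with independent random signs. It needs $\lceil\dim\mathcal H_0/B\rceil$ bands.
- The isometry $\Psi$ does the same for an orthonormal basis of $\operatorname{ran}P$. It needs one band.
- The map $Z:\mathbb C^N\to\mathbb C^D$ uses the last band. It is given by $Zy=u_a\otimes B^{-1/2}(\zeta_i^Ty)_{i\le B}$, where the $\zeta_i$ are independent copies of the vector in Lemma 8.

This fixes $a$. By (7), $d\le D\le d+O(d/R)$.

The map $Z$ is nearly isometric on $\operatorname{ran}P$. Indeed, for a fixed unit vector $y$, (4) and Bernstein's inequality give
$$\mathbb P\big\{\big|\|Zy\|^2-1\big|>1/(2R)\big\}\le2e^{-\gamma B/R^2}$$
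with an absolute $\gamma>0$. The unit sphere of $\operatorname{ran}P$ has a $1/4$-net with at most $9^{2\operatorname{rank}P}$ points, and $\operatorname{rank}P=o(B/R^2)$. The standard net argument [16, Ch. 4] shows that, with probability $1-o(1)$,
$$(1-1/R)\|y\|^2\le\|Zy\|^2\le(1+1/R)\|y\|^2\qquad\text{on }\operatorname{ran}P.$$

On this event, let $T$ be the restriction of $(1+1/R)^{-1/2}Z$ to $\operatorname{ran}P$. Then $0\le I-T^*T\le(2/R)I$. For $z\in\mathcal H_1$ and $y\in\mathcal H_0$, define
$$J(z+y)=\Gamma z+\Phi(I-P)y+TPy+\Psi(I-T^*T)^{1/2}Py. \tag{11}$$
The four terms lie in different bands, so $J$ is an exact isometry.

### D. Entrywise Estimates

Put $L=\sqrt{(\log d)/D}$. Hoeffding's inequality and Lemma 8 give
$$\|\Phi y\|_\infty,\ \|\Psi y\|_\infty,\ \|Zy\|_\infty=O(L\|y\|),\qquad\|\Gamma y\|_\infty=O(R^8L\|y\|). \tag{12}$$
The last bound uses $hM\le R^{16}$. With probability $1-o(1)$, each bound holds simultaneously for any list of $O(N)$ vectors chosen independently of the map in question.

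We use (12) for only $O(N)$ vectors below. They are deterministic, except that the arguments of $\Psi$ depend on $Z$. Fix an outcome for which $J$ is defined and all these bounds hold.

The errors $e_n$ are negligible, since (12) gives $\|Je_n\|_\infty=O(R^8\nu L\sqrt{c_n})=O(L\delta_n)$. Likewise, the last term of (11) contributes $O(L\delta_n)$ to each entry of $Jy_n$. Lemma 9 and (12) now show that $Jx_n$ is within $O(L\delta_n)$, entrywise, of

1) $\Gamma z_n$ in Case 1;
2) $\sqrt{c_n}\,\Phi q_n$ in Case 2;
3) $(1+1/R)^{-1/2}Zx_n$ in Case 3.

The first vector is described by (9). All entries of $\sqrt{c_n}\,\Phi q_n$ and $Zx_n$ have modulus $\sqrt{c_n/D}$, the latter by Lemma 8. Therefore
$$|(Jx_n)_j|=\Big(1+O\big(\sqrt{(\log d)/R}\,\big)\Big)\sqrt{c_n/D}\qquad\text{for all }j,n. \tag{13}$$

### E. Returning to Dimension $d$

Let $\mathcal W=J(\mathbb C^d)$. We show that the projector onto $\mathcal W^\perp$ has a small diagonal.

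The subspace $\mathcal K=(\mathcal H\ominus\mathbb C^d)+\operatorname{ran}P$ lies in $\mathcal H_0$ and has dimension $O(d/R^3)$. The space $\mathcal H_1\oplus(\mathcal H_0\ominus\mathcal K)$ lies in $\mathbb C^d$, and $J=\Phi$ on its second summand. Each row of $\Phi$ has squared norm $\dim\mathcal H_0/D$. Use (10), and apply (12) to an orthonormal basis of $\mathcal K$. Every diagonal entry of the projector onto $\mathcal W$ is then at least
$$\frac{\dim\mathcal H_1+\dim\mathcal H_0}{D}-O(1/R)-O(L^2\dim\mathcal K)=1-O(1/R).$$

Apply Lemma 11 of Appendix II to the vectors $Jx_n$ with $\tau=O(1/R)$. It gives an isometry $U:\mathcal W\to\mathbb C^d$. By (13) and $D/d=1+O(1/R)$, each $UJx_n$ is $\varepsilon$-flat with
$$\varepsilon=O\big(\sqrt{(\log d)/R}\,\big)=O\big(d^{-1/280}\sqrt{\log d}\,\big)\le d^{-1/300}.$$
The map $UJ$ is unitary on $\mathbb C^d$, so it preserves the spectrum and the column norms. This proves Theorem 1. ∎

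## VI. Discussion

### A. Limitations

The exponents have not been optimized, and the value of $d_0$ given by the proof is far beyond practical sizes. Corollary 2 shows that the constraint sets of [1, Sec. VI] intersect. It does not show that alternating projection finds the intersection.

For non-tight frames, Theorem 1 prescribes the eigenvalues of $XX^*$ but not its eigenvectors. Some restriction of this kind is unavoidable, because flat columns force $XX^*$ to have a nearly constant diagonal.

### B. Related Problems

We do not know whether hypothesis (2) can be removed. The proof uses it to find many nearly equal norms and to keep any one eigenvector from dominating a packet. Spectra that decay geometrically, with norms that decay in the same way, are a natural test case.

It would also be useful to know the true rate. For tight frames in odd dimension, the worst-case excess PAR lies between the orders $d^{-1}$ and $d^{-1/300}$. Over the reals, Proposition 4 shows that the worst-case PAR is at least $3/2$, and we have not determined its asymptotic value.

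## Appendix I: A Separating Projector

*Lemma 10:* In a finite-dimensional Hilbert space, let $(f_n)$ be an orthonormal family and let $\mathcal E$ be a subspace of dimension $r$. For $0<\theta<1$, there is an orthogonal projector $P$ of rank at most $r+r\theta^{-1}\log(2/\theta)$ such that

- $\|(I-P)y\|^2\le\theta\|y\|^2$ for all $y\in\mathcal E$; and
- for each $n$, either $Pf_n=f_n$ or $\|Pf_n\|^2\le2\theta$.

*Proof:* Let the columns of $Y$ be an orthonormal basis of $\mathcal E$. For an index set $S$, let $P_S$ project onto the span of $\{f_n:n\in S\}$, and put $C=(I-P_S)Y$. Start with $S=\emptyset$, and add an index $n\notin S$ whenever
$$f_n^*C(C^*C+\theta I)^{-1}C^*f_n>\theta.$$
Adding $n$ subtracts $C^*f_nf_n^*C$ from $C^*C$. It therefore multiplies $\det(C^*C+\theta I)$ by less than $1-\theta$. This determinant starts at $(1+\theta)^r$ and never falls below $\theta^r$. The process stops with $|S|\le r\theta^{-1}\log(2/\theta)$.

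Let $P'$ be the spectral projector of $CC^*$ for the eigenvalues above $\theta$. Its range is orthogonal to that of $P_S$, and its rank is at most $r$. Put $P=P_S+P'$. Then
$$\|(I-P)Y\|^2=\|(I-P')C\|^2\le\theta.$$
Finally, $P'\le2C(C^*C+\theta I)^{-1}C^*$, so the stopping rule gives $\|Pf_n\|^2\le2\theta$ for $n\notin S$. ∎

## Appendix II: Removing Spare Coordinates

We use two published results.

- *Partition theorem* [14, Cor. 1.5]. If $\sum_jv_jv_j^*=I$ and $\|v_j\|^2\le\tau$ for all $j$, then for every positive integer $s$ the indices can be split into $s$ sets, on each of which $\|\sum v_jv_j^*\|\le(s^{-1/2}+\tau^{1/2})^2$.
- *Concentration* [15]. Let $V$ be a Haar-distributed $k\times k$ unitary matrix, and let $f$ be real-valued and $\ell$-Lipschitz in the Frobenius norm. Then $\mathbb P\{|f(V)-\mathbb Ef(V)|>u\}\le2e^{-\gamma ku^2/\ell^2}$, where $\gamma>0$ is absolute.

*Lemma 11:* Let $\mathcal W\subseteq\mathbb C^D$ have dimension $d$, and suppose that the diagonal entries of the projector onto $\mathcal W^\perp$ are at most $\tau\le1/16$. Given $y_1,\dots,y_N\in\mathcal W$, there are a set $F$ of $d$ coordinates and a linear isometry $U:\mathcal W\to\mathbb C^F$ such that
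$$\|Uy_n-(y_n)_F\|_\infty=O\big(\sqrt{\tau\log(2dN)}\,\big)\,\|y_n\|_\infty\qquad\text{for all }n.$$

*Proof:* Put $k=D-d$, which we may assume is positive. Taking the trace gives $k\le\tau D$. Let the columns of the $D\times k$ matrix $Y$ be an orthonormal basis of $\mathcal W^\perp$. Its rows $Y_j$ have squared norm at most $\tau$.

Apply the partition theorem with $s=16$. One part has at least $D/16\ge k$ elements. Choose a set $E$ of $k$ indices from this part, and let $F$ be its complement. The square submatrix $A=Y_E$ satisfies $\|A\|\le1/2$.

For a unitary $k\times k$ matrix $V$ and $y\in\mathcal W$, define
$$z=(V^*-A)^{-1}y_E,\qquad Uy=(y+Yz)_F.$$
Then $(y+Yz)_E=V^*z$. Since $y\perp Yz$,
$$\|Uy\|^2=\|y\|^2+\|z\|^2-\|V^*z\|^2=\|y\|^2.$$
Thus $U$ is an isometry for every $V$.

Now take $V$ Haar-distributed. The error in coordinate $j\in F$ is
$$Y_j(V^*-A)^{-1}y_E=\sum_{p\ge0}Y_jV(AV)^py_E.$$
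Each term has mean zero, because the law of $V$ is invariant under multiplication by a scalar phase. Since $\|(V^*-A)^{-1}\|\le2$, the resolvent identity shows that the error is Lipschitz in $V$ with constant
$$4\|Y_j\|\,\|y_E\|\le4\sqrt{\tau k}\,\|y\|_\infty.$$
Apply concentration to the real and imaginary parts, and take a union bound over the $dN$ pairs $(j,n)$. ∎
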